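# Removing Edges with Few Common Children from Moralized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery methods that start from the moralized graph must find a separating set for each edge added by moralization. The Connected Neighbors (CN) algorithm does so by a search that is exponential in the size of a triangle set. We determine, up to a polynomial factor, the worst-case cost of this step in terms of the common children of the two endpoints. We assume a correct moralized graph, no latent variables, and an exact d-separation oracle.

Suppose that $x$ has $m-1$ neighbors in the moralized graph, and that $x$ and $y$ are known to have at most $k$ common children, each with at most $d$ parents. Put $b(d,k)=\sum_{j=1}^{k}\binom{d-1}{j}$. We give an algorithm that decides whether $x-y$ is a true edge with at most $m^6\,b(d,k)$ tests. For fixed $k$ this is polynomial, however dense the rest of the graph is. The bound also holds when $k$ limits only the largest undirected clique among the common children. Conversely, $\Omega(b(d,k))$ tests are necessary in the worst case, already for $m=d+1$. Better conditioning sets alone cannot give this improvement: an algorithm that always tests $x$ against another variable needs exponentially many tests in the worst case, even with a single common child.

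## 1 Introduction

### 1.1 Background

Constraint-based methods learn a causal directed acyclic graph (DAG) from conditional independence tests [13]. Their main cost is the search for separating sets. A common way to shorten it is to learn the moralized graph first, so that only the edges between nonadjacent parents of a common child remain to be removed.

Grow-Shrink removes such an edge by trying the subsets of a Markov blanket [4]. Pellet and Elisseeff search instead for the colliders and their descendants [7]. Fuccello, Yuan, Benos and Raghu [2] introduced the Triangle and CN algorithms, and showed that the subset search can be confined to the neighbors that lie in triangles. All of these searches are exponential in the worst case. Fuccello et al. end by suggesting that the conditioning sets might be reduced further.

The best general guarantees we know concern the whole DAG. Given the moralized graph, MARVEL uses $O(nd^22^d)$ tests for $n$ nodes and maximum in-degree $d$ [5]. Polynomially many tests suffice for diamond-free DAGs, for a known constant clique number [6], and for DAGs that are identifiable from observational data [8]. Franquesa Monés, Zhang and Uhler use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph [1]. Lower bounds exponential in $d$ and in $s$ are also known [1, 5, 15]. These results leave open whether an edge caused by just one collider can be removed in polynomial time when its surroundings are dense.

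This paper shows that it can. Our algorithm, *Common Children* (CC), has a cost whose exponential part depends only on the common children of the edge (Theorem 2.2.1). That part is at most $2^{d-1}$ and at most $d^{s}$, and it can equal 1 when the maximum in-degree and $s$ are both linear in $n$. We then prove that this part is optimal in the worst case (Theorem 3.2.1), and that no search of the CN type attains it (Theorem 3.2.2).

We build on several earlier ideas. Deleting nodes while tracking Markov blankets is the basis of [5] and [9], and Lemma 2.2.1 is related to the results on fill edges in [9]. MARVEL verifies that each deletion preserves the DAG structure, at a cost exponential in the in-degree. The new step here is to allow deletions that may destroy this structure and to bound the damage (Lemma 2.2.3). The open sets of Section 2.2 are a variant of the zeros of the characteristic imset [10]. Our first lower bound adapts the clique with one missing edge used in [5, 15].

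### 1.2 Preliminaries

Let $G$ be the unknown DAG. We write $Pa(z)$ for the parents of $z$, and $An(W)$ for the set $W$ together with its ancestors. A **test** asks whether two nodes are d-separated given a set of other nodes, and is answered correctly.

**Definition 1.2.1** The **family** of $z$ is $Fa(z)=\{z\}\cup Pa(z)$. The **moralized graph** $H$ joins two nodes when some family contains both. A **moralization edge** is an edge of $H$ whose endpoints are nonadjacent in $G$.

Algorithms are given $H$. We write $Adj(x,H)$ for the neighbors of $x$ in $H$.

**Definition 1.2.2** An edge of $G$ is **reversible** if it has the opposite direction in some Markov equivalent DAG. These are the undirected edges of the essential graph. The **width** of a moralization edge $x-y$ is the largest number of common children of $x$ and $y$ that are pairwise joined by reversible edges.

The width is at most the number of common children, and at most $s$. For $1\le k\le d-1$ we put
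$$b(d,k)=\sum_{j=1}^{k}\binom{d-1}{j}.$$

We use four standard facts.

- **(F1)** A set $S$ d-separates $u$ and $v$ if and only if it separates them in the moralized graph of the sub-DAG on $An(S\cup\{u,v\})$ [3].
- **(F2)** $Pa(v)$ d-separates $v$ from every other node that is neither a parent nor a descendant of $v$ [13].
- **(F3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures [14].
- **(F4)** If a graph has an acyclic orientation without v-structures (that is, if it is chordal), then it has one in which any prescribed node is a source. Maximum cardinality search from that node produces it [11].

**Connected Neighbors** The triangle set $Tri(x)$ consists of the neighbors of $x$ that lie in a triangle with $x$ in $H$. CN tests $x$ against $y$ given each subset of $Tri(x)$, in order of size. To each subset it adds certain neighbors of $x$ outside $Tri(x)$, the connected neighbors. It does the same from the side of $y$ [2].

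## 2 Methods

### 2.1 Algorithms

Fix an edge $x-y$ of $H$. Let $W_0=\{x\}\cup Adj(x,H)$ and $m=|W_0|$. All of our tests use only nodes of $W_0$.

**Definition 2.1.1** For $v\in W$, the **blanket** $N_W(v)$ consists of $v$ and all $u\in W\setminus\{v\}$ that are d-connected to $v$ given $W\setminus\{u,v\}$.

**Definition 2.1.2** A set is **relevant** if it contains both $x$ and $y$. A collection $\mathcal D$ of subsets of $W_0$ is **admissible** if it is closed under taking subsets and contains every irrelevant subset of $W_0$. For a relevant set $Q$, the sets that do not contain $Q$ form an admissible collection $\mathcal D_Q$.

**Peel** This subroutine tries to delete all of $W_0$, one node at a time. Its inputs are a collection $\mathcal D$ of permitted blankets and a list $L$ of pairs of sets. The list describes the common children found so far.

```
Peel(L, D)
  W = W0
  while W is not empty:
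    compute N_W(v) for every v in W
    if N_W(v) ∈ D for some v:                               (Rule 1)
      record N_W(v) and delete v from W
    else if v ∈ R and N_W(v) ⊆ B ∪ R
            for some v in W and (B,R) in L:                 (Rule 2)
      delete v from W
    else return failure
  return success
```

**Common Children** Each round of Algorithm 1 first finds the maximal families of the common children not yet found. It then identifies some of those children by searching inside these families.

```
Algorithm 1: Common Children
Input : H, an edge x–y of H, an integer budget T ≥ 1
Output: a separating set for x and y, or "not found"

If any test below finds x and y independent, stop and
return its conditioning set.

L = empty list
repeat m − 1 times:
  Step 1. Let K consist of the irrelevant sets and the relevant
          sets Q for which Peel(L, D_Q) fails.
          Run Peel(L, K), deciding membership in K on demand.
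          M = the maximal relevant sets recorded by this outer run.
  Step 2. A candidate is a relevant set Q such that, for some F in M,
            Q ⊊ F and binom(|F| − 2, |F \ Q|) ≤ T.
          R_Q = (union of the members of M that contain Q) \ Q.
          Q passes if Peel(L ∪ {(Q, R_Q)}, D_Q) succeeds.
  Step 3. If no candidate passes, return "not found".
          Otherwise add (Q, R_Q) to L for a largest passing Q.
return "not found"
```

### 2.2 Common Children Proof of Correctness

**Theorem 2.2.1** *Algorithm 1 performs at most $m^6T$ tests, and any set it returns d-separates $x$ and $y$. Suppose that $x-y$ is a moralization edge of width at most $k$, that every common child of $x$ and $y$ has at most $d$ parents, and that $T\ge b(d,k)$. Then the algorithm returns a set.*

We first describe the effect of one deletion. We then determine when Peel succeeds, and finally show that every round makes progress.

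Fix a topological order $<$ of $G$, for the analysis only. For $z\in W$, put
$$F_W(z)=N_U(z),\qquad\text{where } U=\{u\in W:u\le z\}.$$
This set plays the role of the family of $z$ after the nodes outside $W$ have been marginalized.

Let $\Gamma_W$ be the moralized graph of the sub-DAG on $An(W)$. A **$W$-path** is a path in $\Gamma_W$ with no interior node in $W$. By (F1), two nodes of $W$ are in each other's blankets exactly when a $W$-path joins them.

**Lemma 2.2.1** *Let $z,v\in W$.*

1. *$Fa(z)\cap W\subseteq F_W(z)$.*
2. *If $v\in F_W(z)$, then $F_W(z)\subseteq N_W(v)$.*
3. *Let $v\ne z$ and $W'=W\setminus\{v\}$. If $v\notin F_W(z)$, then $F_{W'}(z)\subseteq F_W(z)$. If $v\in F_W(z)$, then $F_{W'}(z)\subseteq N_W(v)$.*

*Proof.* Let $U=\{u\in W:u\le z\}$. No node of $An(U)$ comes after $z$. This has two consequences. First, $An(U)\cap W=U$, so every $U$-path is a $W$-path, and $N_U(u)\subseteq N_W(u)$ for all $u\in U$. Second, $z$ has no child in $An(U)$. Its neighbors in $\Gamma_U$ are therefore exactly its parents, and these are pairwise adjacent. Part 1 follows.

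For part 2, let $u,v\in N_U(z)$. We show that $u\in N_U(v)$. This is immediate unless $u,v,z$ are distinct. In that case, join a $U$-path from $u$ to $z$ with one from $z$ to $v$. The two nodes next to $z$ are equal or adjacent, so $z$ can be skipped. The resulting walk contains a $U$-path from $u$ to $v$.

For part 3, nothing changes if $v>z$. Let $v<z$, and let $u\ne z$ belong to $F_{W'}(z)$. Some $(U\setminus\{v\})$-path joins $z$ to $u$, and it lies in $\Gamma_U$. If it avoids $v$, it is a $U$-path, so $u\in F_W(z)$. Otherwise it splits at $v$ into two $U$-paths, so $v\in F_W(z)$ and $u\in N_W(v)$. Together with part 2, this gives both claims. □

**Lemma 2.2.2** *Every family that contains $x$ lies in $W_0$. If $z\in W_0$ and $x\in F_{W_0}(z)$, then $F_{W_0}(z)=Fa(z)$.*

*Proof.* The first claim holds because families are cliques of $H$.

For the second, let $U=\{u\in W_0:u\le z\}$. Since $\Gamma_U$ is a subgraph of $H$, all neighbors of $x$ in $\Gamma_U$ lie in $W_0\cap An(U)=U$. Hence a $U$-path from $x$ to another node is a single edge. So $x=z$ or $x\in Pa(z)$, and the first claim gives $Fa(z)\subseteq U$. Every $U$-path from $z$ to another node is then a single edge to a parent. □

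**Definition 2.2.1** A pair $(B,R)$ is a **block** if $B\subseteq Pa(r)\subseteq B\cup R$ for every $r\in R$. For a list $L$, let $A(L)$ be the union of its sets $R$.

In a block, every node of $B$ precedes every node of $R$. Therefore
$$v\in R,\quad z\in B\cup R,\quad z\ge v\quad\Longrightarrow\quad z\in R.\tag{1}$$

**Lemma 2.2.3** *Let $L$ be a list of blocks and let $\mathcal D$ be admissible. Whatever choices it makes, Peel$(L,\mathcal D)$ succeeds if and only if every relevant family $Fa(z)$ with $z\notin A(L)$ belongs to $\mathcal D$. On success, each such family is contained in a recorded set.*

*Proof.* Suppose first that all these families belong to $\mathcal D$. We claim that, throughout the run, each $z\in W$ satisfies at least one of the following:

- (i) $F_W(z)\in\mathcal D$;
- (ii) $z\in R$ and $F_W(z)\subseteq B\cup R$ for some $(B,R)\in L$.

At the start, Lemma 2.2.2 shows that $F_{W_0}(z)$ is irrelevant or equals $Fa(z)$. So the claim holds by the hypothesis and the definition of a block.

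Now let $v$ be deleted from $W$, and let $z\in W\setminus\{v\}$. We apply Lemma 2.2.1(3). If $v\notin F_W(z)$, the set of $z$ can only shrink, which preserves (i) and (ii). If $v\in F_W(z)$, then $z>v$ and the new set lies in $N_W(v)$. Under Rule 1, this gives (i). Under Rule 2, the new set lies in $B\cup R$. It contains $z$, so (1) gives $z\in R$, and (ii) holds.

The last node $z$ of $W$ has $N_W(z)=F_W(z)$, so one of the rules always applies to it. Thus Peel succeeds.

Conversely, suppose that Peel succeeds. Let $Fa(z)$ be relevant, with $z\notin A(L)$. This family lies in $W_0$. Let $v$ be its first node to be deleted, and let $W$ be the current set just before that deletion. Lemma 2.2.1(1) and (2) give $Fa(z)\subseteq N_W(v)$. If Rule 2 were used, (1) would give $z\in A(L)$. So Rule 1 was used, and $Fa(z)$ lies in the recorded set $N_W(v)\in\mathcal D$. □

**Lemma 2.2.4** *If $L$ is a list of blocks, the outer run in Step 1 succeeds. The resulting collection $M$ consists of the maximal sets among the relevant families $Fa(z)$ with $z\notin A(L)$.*

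*Proof.* Apply Lemma 2.2.3 to $\mathcal D_Q$. It shows that a relevant set $Q$ belongs to $K$ exactly when $Q\subseteq Fa(z)$ for some $z\notin A(L)$. So $K$ is admissible, and by the same lemma the outer run succeeds. Each family in the statement lies in a recorded set, and each relevant recorded set lies in such a family. The two collections therefore have the same maximal members. □

We now know the maximal families, but not whose families they are. For the next two lemmas, let $x-y$ be a moralization edge, and let $C$ be the set of common children of $x$ and $y$. The relevant families are then exactly the sets $Fa(z)$ with $z\in C$. Assume that $L$ is a list of blocks and that $A=A(L)$ is a proper subset of $C$.

**Definition 2.2.2** A relevant set $Q$ is **open** if $Q\subseteq Fa(z)$ for some $z\in C\setminus A$, but for no $z\in Q\setminus A$.

The set $\{x,y\}$ is open, so a maximal open set exists.

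**Lemma 2.2.5** *Every passing candidate is open.*

*Proof.* By Lemma 2.2.4, a candidate $Q$ lies in the family of a node of $C\setminus A$. Suppose that $Q$ passes and that $Q\subseteq Fa(z)$ for some $z\in Q\setminus A$. In the successful run, let $v$ be the first node of $Q$ to be deleted, and let $W$ be the current set just before that deletion.

Lemma 2.2.1(1) and (2) give $Q\subseteq N_W(v)$, so Rule 1 does not apply to $v$. Rule 2 does not apply with the pair $(Q,R_Q)$, because $v\notin R_Q$. It does not apply with a block of $L$ either, because (1) would give $z\in A$. This is a contradiction. □

**Lemma 2.2.6** *Let $Q$ be a maximal open set. Then $(Q,R_Q)$ is a block and $\emptyset\ne R_Q\subseteq C\setminus A$. Under the hypotheses on $d$, $k$ and $T$ in Theorem 2.2.1, $Q$ is a candidate and passes.*

*Proof.* Let $F\in M$ contain $Q$, and let $S$ be a nonempty subset of $F\setminus Q$. By maximality, $Q\cup S$ is not open. So it lies in the family of one of its own nodes outside $A$. That node is not in $Q$, since $Q$ is open. Thus
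$$Q\cup S\subseteq Fa(z)\quad\text{for some } z\in S\setminus A.\tag{2}$$

*The pair is a block.* Some $F\in M$ contains $Q$. Write $F=Fa(z)$ with $z\in C\setminus A$. Openness gives $z\notin Q$, so $Q\subsetneq F$ and $R_Q\ne\emptyset$.

For $r\in R_Q$, apply (2) with $S=\{r\}$. This gives $r\notin A$ and $Q\subseteq Pa(r)$, so $r\in C\setminus A$. Hence $Fa(r)$ lies in a member of $M$ that contains $Q$, and $Pa(r)\subseteq Q\cup R_Q$.

*Every edge inside $R_Q$ is reversible.* Applying (2) to two-element sets shows that $F\setminus Q$ is a clique of $G$ whenever $Q\subseteq F\in M$. In particular, any two parents in $R_Q$ of a node of $R_Q$ are adjacent. So the sub-DAG on $R_Q$ has no v-structures. By (F4), we can reorient it, acyclically and without v-structures, so that any chosen edge is reversed.

This creates no cycle in the whole graph. A cycle would have to leave $R_Q$ and re-enter it from $Q$. That would give a directed path in $G$ from $R_Q$ to $Q$, which is impossible.

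It also changes no v-structure. Nodes outside $R_Q$ keep their parents. At a node of $R_Q$, the nonadjacent pairs of parents are exactly the nonadjacent pairs in $Q$, both before and after. By (F3), the chosen edge is reversible.

*$Q$ is a candidate.* Take $F\in M$ with $Q\subsetneq F$. The nodes of $F\setminus Q$ are common children, pairwise joined by reversible edges. So $1\le|F\setminus Q|\le k$. Since $|F|\le d+1$,
$$\binom{|F|-2}{|F\setminus Q|}\le\binom{d-1}{|F\setminus Q|}\le T.$$

*$Q$ passes.* Suppose that $z\notin A$ and $Q\subseteq Fa(z)$. Then $Fa(z)$ lies in a member of $M$ that contains $Q$, and $z\notin Q$ by openness. So $z\in R_Q$. Every relevant family of a node outside $A\cup R_Q$ therefore belongs to $\mathcal D_Q$, and Lemma 2.2.3 applies. □

*Proof of Theorem 2.2.1.* The algorithm returns a set only after a test has shown that it separates $x$ and $y$.

Next we count tests. Apart from nested calls, one run of Peel performs at most $\sum_{j\le m}\binom j2\le m^3/6$ tests. It asks at most $m(m+1)/2$ membership questions and records at most $m$ sets. Each member of $M$ gives at most $(m-2)T$ candidates. So a round contains at most
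$$1+m(m+1)/2+m(m-2)T\le 2m^2T$$
runs of Peel. There are fewer than $m$ rounds, so the total is at most $m^6T$ tests. This count does not use the hypotheses on the edge.

Now assume those hypotheses. Suppose that a round starts with a list of blocks $L$ such that $A(L)\subsetneq C$, as the first round does. All maximal open sets pass, and all passing candidates are open. A largest passing candidate is therefore a maximal open set. By Lemma 2.2.6, Step 3 adds a block and strictly enlarges $A(L)$ within $C$.

Since $|C|\le m-2$, some round starts with $A(L)=C$, unless a separating set has been returned earlier. By Lemma 2.2.4, the outer run in that round would delete every node and record no relevant set. Neither $x$ nor $y$ is in $A(L)$, so both can be deleted only by Rule 1. When the first of them is deleted, the other is in $W$ but not in its blanket. Hence the test of $x$ and $y$ given $W\setminus\{x,y\}$ has found independence, and the algorithm returns a set. □

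The running time is also $T$ times a polynomial in $m$. If $d$ and $k$ are unknown, trying $T=1,2,4,\dots$ removes a moralization edge within $4m^6\,b(d,k)$ tests.

### 2.3 Hard Instances

We use two collections of DAGs for the lower bounds.

**Hidden children** The nodes are $x$, $y$ and a set $Z$ of size $d-1$. For each $R\subseteq Z$ with $1\le|R|\le k$, order the nodes as $Z\setminus R,\ x,\ y,\ R$. The DAG $G_R$ has every forward edge except $x\to y$. The reference DAG $G_*$ is the complete DAG in the order $Z,x,y$.

All of these DAGs have in-degree at most $d$ and a complete moralized graph. In each, $x$ and $y$ have at most $k$ common children.

**Hidden parents** The nodes are $x,y,c,w$ and a set $Z$ of size $t\ge1$. For each $P\subseteq Z$, the DAG $J_P$ has the following edges:

- a complete DAG on $P$, and $z\to x$ and $z\to y$ for each $z\in P$;
- $x\to c$ and $y\to c$;
- $x\to z$ and $c\to z$ for each $z\in Z\setminus P$;
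- $v\to w$ for each $v\in Z\cup\{y,c\}$.

The reference DAG $J_*$ is $J_\emptyset$ with the edge $x\to y$ added.

In all of these DAGs, $c$ is the only common child of $x$ and $y$. The family of $w$ contains every node except $x$, and $x$ shares a family with every node except $w$. So the moralized graph is always the complete graph minus the edge $x-w$, and $|Tri(x)|=t+2$.

## 3 Results

### 3.1 Accuracy

Let $H$ have $e$ edges and maximum degree $\Delta$. CC can be run on each edge independently of the others.

**Corollary 3.1.1** *Let $G$ have in-degree at most $d$, and let $1\le k\le d-1$. Run CC with budget $b(d,k)$ on every edge of $H$, and remove the edges for which it returns a set. This takes at most $e(\Delta+1)^6\,b(d,k)$ tests.*

1. *Every true edge is kept, and at most $\frac1{k+1}\sum_z\binom{|Pa(z)|}{2}$ moralization edges are kept.*
2. *If every moralization edge has width at most $k$, the output determines the Markov equivalence class of $G$.*

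*Proof.* The number of tests and the retention of true edges follow from Theorem 2.2.1. A moralization edge that is kept has at least $k+1$ common children. It is therefore counted at least $k+1$ times in the sum.

In part 2, the remaining graph is the skeleton. Consider an unshielded triple $x-z-y$. If $x-y$ is not in $H$, then $z$ is not a collider. Otherwise, $z$ is a collider exactly when it is absent from the returned separating set. Now apply (F3). □

In particular, for fixed $k$, polynomially many tests learn the equivalence class of any DAG whose nonadjacent pairs have at most $k$ common children. These DAGs can have arbitrarily large in-degrees and undirected cliques.

Step 1 also gives a result with no restriction on $G$.

**Corollary 3.1.2** *The maximal families of any DAG, and hence its maximum in-degree, can be found from $H$ with at most $e(\Delta+1)^5$ tests.*

*Proof.* For each edge of $H$, run Step 1 with $L$ empty and without early stopping. This takes at most $m^5$ tests. By Lemma 2.2.4, it gives the maximal families that contain the edge. The remaining maximal families are the isolated nodes of $H$. □

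### 3.2 Efficiency

Both lower bounds rest on a standard counting argument. We say that a task **needs $N$ tests** if two things hold in the worst case. Every correct deterministic algorithm performs at least $N$ tests. Every randomized algorithm that is correct with probability at least $2/3$ on each input performs at least $N/3$ tests in expectation.

**Lemma 3.2.1** *Let a reference DAG and $N$ alternatives share a moralized graph. Suppose that the correct output for each alternative differs from that for the reference. Suppose also that each permitted test distinguishes at most one alternative from the reference. Then the task needs $N$ tests.*

*Proof.* Run the algorithm on the reference and on one alternative with the same random bits. The two runs agree unless the reference run performs a test that distinguishes this alternative. That event must have probability at least $1/3$, and it must occur if the algorithm is deterministic. Sum over the alternatives. □

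**Theorem 3.2.1** *Let $1\le k\le d-1$, and let the in-degree be known to be at most $d$.*

1. *If $H$ is complete on $d+1$ nodes, deciding whether $x$ and $y$ are adjacent needs $b(d,k)$ tests. This holds even when they are known to have at most $k$ common children.*
2. *If $H$ is a disjoint union of such complete graphs, learning the Markov equivalence class needs $e\cdot b(d,k)$ tests. This holds even when every nonadjacent pair is known to have at most $k$ common children.*

*Proof.* In $G_R$, the only nonadjacent pair is $x,y$. A separating set must contain their common parents $Z\setminus R$ and avoid their common children $R$. By (F2), the set $Z\setminus R$ does separate them. So exactly one test distinguishes $G_R$ from $G_*$, and this test determines $R$. Lemma 3.2.1 gives part 1.

For part 2, take as the reference a complete DAG on each component. For each edge $x-y$ of $H$ and each of the $b(d,k)$ choices of $R$ in its component, form an alternative by replacing that component with $G_R$. A test distinguishes this alternative only if its tested pair is $x,y$ and its conditioning set meets the component in $Z\setminus R$. So each test distinguishes at most one alternative. □

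Thus the test counts in Theorem 2.2.1 and Corollary 3.1.1(2) are worst-case optimal up to the factors $m^6$ and $(\Delta+1)^6$. The next theorem explains why CC tests pairs other than the edge it wants to remove.

**Theorem 3.2.2** *For every $t\ge1$ there is a moralized graph on $t+4$ nodes, with an edge $x-y$ and $|Tri(x)|=t+2$, for which the following holds. Suppose it is known that $x$ and $y$ have exactly one common child, and that this child has no other parents.*

1. *If every test must have $x$ as one of its two tested nodes, deciding whether $x$ and $y$ are adjacent needs $2^t$ tests. The conditioning sets may be arbitrary and adaptively chosen.*
2. *CC decides the same question with at most $(t+3)^6$ tests.*

*Proof.* We use the hidden parents instances. In all of them, $x$ is adjacent to every node of $Z\cup\{c\}$. Tests of $x$ against these nodes always report dependence.

Consider a test of $x$ against $w$ given $S$. Each $v\in Z\cup\{c\}$ is a non-collider on the path $x,v,w$, so a separating set must contain $v$. Once $c\in S$, the path $x\to c\leftarrow y\to w$ forces $y\in S$. Hence $S=Pa(w)$, and this set does separate by (F2). These answers are the same in every instance.

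Finally, consider a test of $x$ against $y$. In $J_*$ it always reports dependence. In $J_P$, a separating set must contain the common parents $P$. It must also avoid $c$ and its descendants, which are $w$ and the nodes of $Z\setminus P$. So the only possible separating set is $P=Pa(y)$, and it separates by (F2).

Each permitted test therefore distinguishes at most one of the $2^t$ DAGs $J_P$ from $J_*$, and Lemma 3.2.1 gives part 1. Part 2 is Theorem 2.2.1 with $m=t+3$ and $T=b(2,1)=1$. □

On this graph, CN tries at most $2^{t+1}+2^{t+2}$ conditioning sets for $x-y$. Its search is thus within a constant factor of the best search that tests only this pair.

PC-Stable [12], Triangle and CN also use tests on other pairs to shrink their neighbor sets, but that does not help on $J_P$. While $x-y$ is present, $x$ stays adjacent to all of $Z$. Every neighbor of $x$ or of $y$ also stays in a triangle with it, so there are no connected neighbors. All three algorithms must therefore try every subset of $Z$ smaller than $P$. When $|P|>t/2$, that is at least $2^{t-1}$ tests.

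The same DAGs have maximum in-degree $t+2$, and $P$ is an undirected clique in their essential graphs. So the guarantees of [5] and [1] are exponential on them as well.

## 4 Discussion

Up to a polynomial in the size of one Markov blanket, the worst-case cost of deciding an edge with at most $k$ common children of in-degree at most $d$ is $b(d,k)$. Large triangle sets, large separating sets and many descendants of the colliders contribute only to the polynomial factor. Reaching this cost requires tests on other pairs of variables.

The bound on $k$ is needed to conclude that an edge is true. Without it, "not found" shows only that the budget did not suffice. This cannot be avoided. By the proof of Theorem 3.2.1 with $k=d-1$, confirming the edge $x\to y$ of $G_*$ needs $2^{d-1}-1$ tests, although $x$ and $y$ have no common children there.

All of our results assume an exact oracle and a correct moralized graph. CC may condition on as many as $m-2$ variables, and we have not studied its behavior on finite samples. Future work could reduce the factor $m^6$, which we have not optimized, and extend the analysis to latent confounders.

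## Broader Impact

This work is theoretical. Its guarantees depend on faithfulness, causal sufficiency and correct test results. When these fail, the learned graph can be wrong, and decisions based on it should be checked by other means.

## References

[1] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[2] A. N. Fuccello, D. Y. Yuan, P. V. Benos, and V. K. Raghu. Improving constraint-based causal discovery from moralized graphs. NeurIPS, 2020.

[3] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[4] D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. *Advances in Neural Information Processing Systems 12*, 1999.

[5] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

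[6] E. Mokhtarian, S. Akbari, F. Jamshidi, J. Etesami, and N. Kiyavash. Learning Bayesian networks in the presence of structural side information. *AAAI Conference on Artificial Intelligence*, 2022.

[7] J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008.

[8] K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. *International Conference on Machine Learning*, 2024. arXiv:2406.01823.

[9] C. Squires, J. Amaniampong, and C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

[10] M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *European Workshop on Probabilistic Graphical Models*, 2010.

[11] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13(3):566–579, 1984.

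[12] D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15:3741–3782, 2014.

[13] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[14] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Conference on Uncertainty in Artificial Intelligence*, 1990.

[15] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
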